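# Temporal Similarity Thresholds and the Value of Local Updates in Smooth Strongly Convex Online Distributed Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Dong, Liang, Boudreau, and Afana limit communication in online distributed optimization through a budget $\epsilon$ on the average squared change of the decisions. They propose a single-step algorithm and a variant with $M$ additional local steps. We determine the limits of both designs for $\mu$-strongly convex, $L$-smooth losses in high dimension. Our model has exact first-order access to the current losses only, unquantized messages, known problem parameters, and the budget placed on the global decisions. Let $\kappa=L/\mu$, let $\sigma^2$ be the mean squared drift of the global minimizer, and let $\zeta^2$ be the mean squared distance between local and global minimizers. For deterministic single-step algorithms, the budget at which tracking becomes possible is exactly $\frac{(\kappa+1)^2}{4\kappa}\sigma^2$. One additional local step lowers this threshold to exactly $\sigma^2$. For $M\ge1$, at least two devices, $T\ge\kappa$ slots, and $\epsilon$ a constant factor above $\sigma^2$, the minimax gap to the per-slot minimizers is**

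$$\Theta\Big(L\sigma^2T\Big(K+\frac{K^2\sigma^2}{\epsilon}\Big)\Big),\qquad K=\min\Big\{\kappa,\;k+\frac{\sqrt k\,\zeta}{\sigma}\Big\},\quad k=1+\frac{4\kappa}{M^2}.$$

**The lower bound in this formula also holds for randomized algorithms that exchange unlimited information at the end of every slot.**

***Index Terms*—Online optimization, federated learning, temporal similarity, local updates, lower bounds.**

## I. Introduction

When devices train a model on streaming data, they must repeatedly report their decisions to a server. A decision that resembles its predecessor is cheap to encode. Wang *et al.* [1] therefore constrain the accumulated squared distance between consecutive decisions. Their algorithm ODOTS evaluates one local gradient per slot, at the current global decision. Their variant ODOTS-MLU evaluates $M$ more.

The analysis in [1] leaves the value of these additional steps open. The improved rates for ODOTS-MLU are the same for all $M\ge1$. They are obtained under stronger assumptions than those for ODOTS, and they are sublinear only if the local minimizers approach the global one. No lower bound separates the two designs.

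This work gives such a separation and quantifies the benefit of each further step. There are three difficulties. 1) A single-step algorithm can explore only by moving its decision, so the budget restricts its information as well as its speed. 2) Local steps lead toward local minimizers, so a lower bound must control these points while concealing the global one. 3) A long-term budget can be saved and then spent in bursts.

We consider smooth, strongly convex losses with exact gradients and unquantized messages. The budget applies to the global decisions, past losses cannot be queried, and the lower bounds need sufficiently high dimension. Our contributions are as follows.

- We find the exact budget threshold for deterministic single-step algorithms. It is $\chi\sigma^2$, where $\chi=(\kappa+1)^2/(4\kappa)$ is the Kantorovich constant. At any fixed factor above it, the gap is $O(\kappa L\sigma^2T)$. At any fixed factor below it, the gap is $\Omega(\mu\sigma^2T^3)$. If the minimizers are confined to a large ball of radius $R$, it is still $\Omega(\mu R^2T)$ over long horizons.
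- We show that one additional gradient per slot lowers the threshold to $\sigma^2$, for any heterogeneity and any time-varying weights. No number of local steps lowers it further. The first additional step thus saves a factor of about $\kappa/4$ in the budget.
- For every $M\ge1$ and every budget a fixed factor above $\sigma^2$, we determine the minimax gap up to constants, given $N\ge2$ devices and $T\ge\kappa$. The lower bound covers randomized algorithms. It shows that further steps stop helping once $\zeta/\sigma$ reaches the order of $\sqrt\kappa\min\{M,\sqrt\kappa\}$.

Section II reviews related work and Section III states the model. Section IV treats single-step algorithms. Sections V and VI give the upper and lower bounds for multi-step algorithms. Section VII applies the results to [1], and Section VIII concludes.

## II. Related Work

### A. Temporal Similarity and Movement Budgets

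The closest work is [1], which gives upper bounds only. For Lipschitz convex losses, static regret under a budget on total Euclidean movement was characterized in [2]. For dynamic regret, [3] showed that the critical budget is on the scale of the comparator's path length. The obstruction in [3] holds even when the losses are known in advance, whereas our threshold $\chi\sigma^2$ arises from limited information. Squared movement is treated as a penalty in smoothed online learning; see [4] and its references. Local computation plays no role in [2]–[4].

### B. Tracking Strongly Convex Losses

Zhang *et al.* [5] bounded dynamic regret by the squared path length, using multiple gradients per slot, and gave a lower bound linear in that length. Refinements appear in [6], [7]. Madden *et al.* [8] proved that gradient descent has tracking error of order $\kappa\sigma$. They also showed that the optimal order for linear-span methods is $\sqrt\kappa\sigma$ if past losses may be queried. These results concern one learner with unrestricted movement.

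### C. Local Updates and Oracle Lower Bounds

Lower bounds for fixed distributed objectives appear in [9]–[11]. Online federated optimization with intermittent communication is studied in [12], [13]. We are not aware of a previous characterization of dynamic regret in terms of local steps, heterogeneity, and movement together.

We use several known techniques: resisting oracles [14], smoothed maxima of affine functions [15], random rotations [10], a norm term that neutralizes distant queries [16], and splitting a hard function between two machines [9]. Keeping a sphere of candidate minimizers, as in Lemma 3, is close in spirit to the static argument of [17]. Our local solver is the similar-triangles method [18]. The new elements are an adversary that gives up distance only in proportion to the decision's movement, and a pair of local losses whose misleading parts cancel in the average.

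## III. System Model and Problem Formulation

### A. Online Distributed Optimization Objective

There are $N$ devices and $T$ slots. In slot $t$, device $n$ holds a loss $f_t^n:\mathbb R^d\to\mathbb R$. The global loss is $f_t=\sum_nw_t^nf_t^n$, with nonnegative weights that sum to one. Let $x_t^\star$ and $x_t^{n\star}$ minimize $f_t$ and $f_t^n$, and put $x_0^\star=0$.

**Assumption 1.** Each $f_t^n$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. Moreover, $1<\kappa=L/\mu\le T$.

**Assumption 2.** For given $\sigma>0$ and $\zeta\ge0$,

$$\sum_{t=1}^T\|x_t^\star-x_{t-1}^\star\|^2\le S\triangleq\sigma^2T,\qquad \sum_{t=1}^T\sum_{n=1}^Nw_t^n\|x_t^{n\star}-x_t^\star\|^2\le\zeta^2T.$$

The second sum is the heterogeneity measure $\Delta_{2,\mathbf x}$ of [1]. An *instance* is a sequence of losses and weights that satisfies both assumptions.

### B. Local Computation and Communication

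Slot $t$ begins with a global decision $x_t$, where $x_1=0$. Each device obtains the value and gradient of $f_t^n$ at $x_t$. It then queries $f_t^n$ at $M\ge0$ further points. It chooses each point from its own answers and all information from earlier slots.

At the end of the slot, all information is pooled and the server chooses $x_{t+1}$. All problem parameters are known. We call an algorithm *single-step* if $M=0$.

### C. Minimax Problem Formulation

The performance gap and the dissimilarity are

$$G=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^\star)\big),\qquad V=\sum_{t=2}^T\|x_t-x_{t-1}\|^2 .$$

Given $\epsilon>0$, an algorithm is *feasible* if $V\le\epsilon T$ on every instance. Define

$$\mathcal G_M(\epsilon)=\sup_d\ \inf_{\text{feasible deterministic algorithms}}\ \sup_{\text{instances}}G .$$

Section VII relates this formulation to that of [1]. Throughout, $\eta\in(0,1)$ is a margin, and the constants in $O_\eta$, $\Omega_\eta$, and $\Theta_\eta$ depend on $\eta$ only. We write $\chi=(\kappa+1)^2/(4\kappa)$, so that $1<\chi\le\kappa$.

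## IV. The Budget Threshold for Single-Step Updates

### A. Preliminaries

Write $\xi_t=x_t-x_t^\star$, $g_t=\nabla f_t(x_t)$, and $r_t=f_t(x_t)-f_t(x_t^\star)$. We use the standard inequalities [19, Sec. 2.1]

$$\|g_t\|^2\le2Lr_t,\qquad r_t\le\langle g_t,\xi_t\rangle,\qquad(\mu+L)\langle g_t,\xi_t\rangle\ge\mu L\|\xi_t\|^2+\|g_t\|^2. \tag{1}$$

**Lemma 1.** Let $v_1=0$ and $0<\lambda\le\theta\le1$. Suppose $\|v_{t+1}-x_t^\star\|^2\le(1-\theta)\|v_t-x_t^\star\|^2+Q_t$ for all $t\le T$, where $Q_t\in\mathbb R$. Then

$$(\theta-\lambda)\sum_t\|v_t-x_t^\star\|^2\le\sum_tQ_t+S/\lambda .$$

*Proof:* Young's inequality gives $(1-\lambda)\|v_t-x_t^\star\|^2\le\|v_t-x_{t-1}^\star\|^2+\|x_t^\star-x_{t-1}^\star\|^2/\lambda$. Sum over $t$, use $v_1=x_0^\star$, and apply the hypothesis. ∎

### B. Upper Bound

**Lemma 2.** Let $x_{t+1}=x_t-\alpha g_t$ with $\alpha=2s/(\mu+L)$ and $0<s\le1$. Then $\sum_t\|\xi_t\|^2\le4\chi^2S/s^2$. If $s\le1/2$, then also

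$$V\le\frac{\chi S}{1-s},\qquad G\le\frac{2\chi LS}{s^2}.$$

*Proof:* We have $\|x_{t+1}-x_t^\star\|^2=\|\xi_t\|^2-2\alpha\langle g_t,\xi_t\rangle+\alpha^2\|g_t\|^2$. By (1),

$$2\alpha\langle g_t,\xi_t\rangle\ge\frac s\chi\|\xi_t\|^2+\frac{\alpha^2}s\|g_t\|^2. \tag{2}$$

Thus Lemma 1 applies with $\theta=s/\chi$ and $Q_t=-(1/s-1)\|x_{t+1}-x_t\|^2$. The choice $\lambda=\theta/2$ gives the first claim, and $\lambda=\theta$ bounds $V$.

Next apply (2) to half of the inner product, and $r_t\le\langle g_t,\xi_t\rangle$ to the other half. For $s\le1/2$, Lemma 1 then applies with $\lambda=\theta=s/(2\chi)$ and $Q_t=-\alpha r_t$. Since $\alpha\ge s/L$, the bound on $G$ follows. ∎

### C. Lower Bound

The next lemma shows that a unit of movement can be made to gain at most $\chi^{-1/2}$ in distance.

**Lemma 3.** Let $\nu>0$, let $W\ge1$ be an integer, and let $d\ge2W+1$. Consider a deterministic single-step algorithm, started in any state. There are quadratic losses $f_1,\dots,f_W$, common to all devices and with Hessians between $\mu I$ and $LI$, such that $\|x_t^\star-x_{t-1}^\star\|=\nu$ and

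$$\|x_t-x_t^\star\|\ge t\nu-\chi^{-1/2}\sum_{i=2}^t\|x_i-x_{i-1}\|\qquad(1\le t\le W). \tag{3}$$

*Proof:* Put $c=\chi^{-1/2}=2\sqrt{\mu L}/(\mu+L)$ and $\bar c=\sqrt{1-c^2}$. We first generate oracle answers, and then find losses that produce them.

*Answers.* Start with $o_0=0$, $\rho_0=0$, and $x_0=x_1$. Given $x_t$, choose a unit vector $u_t$ with $o_{t-1}-x_t=\|o_{t-1}-x_t\|u_t$. Choose a unit vector $e_t$ orthogonal to $u_1,\dots,u_t,e_1,\dots,e_{t-1}$. Set

$$a_t=\|o_{t-1}-x_t\|+c\nu,\qquad b_t=\bar c(\rho_{t-1}+\nu),\qquad E_t=\sqrt{a_t^2+b_t^2},$$

$$\rho_t=\min\{\rho_{t-1}+\nu,E_t\},\qquad\lambda_t=\sqrt{b_t^2-\bar c^2\rho_t^2},\qquad o_t=o_{t-1}+c\nu u_t+\lambda_te_t .$$

The vector $q_t=o_t-x_t=a_tu_t+\lambda_te_t$ satisfies

$$\|q_t\|^2=E_t^2-\bar c^2\rho_t^2\ge c^2E_t^2\ge c^2\rho_t^2. \tag{4}$$

Return the gradient $g_t=-\sqrt{\mu L}\,E_tq_t/\|q_t\|$ and the value $\frac12\sqrt{\mu L}\,E_t\|q_t\|$.

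*Minimizers.* Choose a unit vector $e_{W+1}$ orthogonal to all $u_t$ and $e_t$ with $t\le W$. Define

$$h_W=\bar c\rho_We_{W+1},\qquad h_{t-1}=\frac{\rho_{t-1}}{\rho_{t-1}+\nu}(\lambda_te_t+h_t).$$

Backward induction gives $h_t\in\operatorname{span}(e_{t+1},\dots,e_{W+1})$, $\|h_t\|=\bar c\rho_t$, and $\|\lambda_te_t+h_t\|=b_t$. Let $x_t^\star=o_t+h_t$. Then $x_0^\star=0$, and

$$x_t^\star-x_{t-1}^\star=c\nu u_t+\frac{\nu}{\rho_{t-1}+\nu}(\lambda_te_t+h_t).$$

The two terms are orthogonal and have norms $c\nu$ and $\bar c\nu$. Hence the drift is $\nu$.

*Losses.* Since $h_t\perp q_t$, the error $\xi_t=-(q_t+h_t)$ has norm $E_t$. By (4),

$$\langle g_t,\xi_t\rangle=\sqrt{\mu L}\,E_t\|q_t\|\ge\frac{2\mu L}{\mu+L}E_t^2 .$$

Expanding the square gives $\|g_t-\frac{L+\mu}2\xi_t\|\le\frac{L-\mu}2\|\xi_t\|$. So some multiple $B_t$ of a reflection, with norm at most $\frac{L-\mu}2$, maps $\xi_t$ to $g_t-\frac{L+\mu}2\xi_t$. The symmetric matrix $A_t=\frac{L+\mu}2I+B_t$ lies between $\mu I$ and $LI$. The loss $\frac12\langle x-x_t^\star,A_t(x-x_t^\star)\rangle$ has the returned value and gradient at $x_t$. The algorithm therefore makes the same decisions on these losses.

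*Distance.* Let $\delta_t=\|x_t-x_{t-1}\|$. By (4), $a_t\ge c(\rho_{t-1}+\nu)-\delta_t$. The Cauchy–Schwarz inequality gives

$$E_t\ge ca_t+\bar cb_t\ge\rho_{t-1}+\nu-c\delta_t .$$

Hence $E_t\ge\rho_t\ge\rho_{t-1}+\nu-c\delta_t$, which proves (3). ∎

**Theorem 1.** Under Assumptions 1 and 2, the following hold.

(a) If $\epsilon\ge(1+\eta)\chi\sigma^2$, then $\mathcal G_0(\epsilon)\le8\chi LS/\eta^2$.

(b) If $\epsilon\le(1-\eta)\chi\sigma^2$, then $\mathcal G_0(\epsilon)=\Omega_\eta(LST^2\min\{1,\sigma^2/\epsilon\})$. In particular, it is $\Omega_\eta(\mu\sigma^2T^3)$.

(c) If $\epsilon\le(1-\eta)\sigma^2$, then $\mathcal G_M(\epsilon)=\Theta_\eta(LST^2)$ for every $M\ge0$.

The lower bounds use quadratic losses that are common to all devices.

*Proof:* For (a), take $s=\eta/(1+\eta)$ in Lemma 2.

For (b), apply Lemma 3 with $\nu=\sigma$ and $W=\lceil(1-\eta/4)T\rceil$. In slots $W,\dots,T$, use the loss $\frac L2\|x-x_W^\star\|^2$ instead. This does not change $x_W$. A feasible algorithm travels a total distance of at most $T\sqrt\epsilon$, so (3) gives

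$$\|x_W-x_W^\star\|\ge D\triangleq\eta\sigma T/4 .$$

Also, $\|x_{W+i}-x_W\|\le\sqrt{i\epsilon T}\le D/2$ for $i\le D^2/(4\epsilon T)$. Therefore

$$G\ge\frac{LD^2}8\min\Big\{\frac{\eta T}4,\frac{D^2}{4\epsilon T}\Big\},$$

which proves (b).

For (c), use the losses $\frac L2\|x-\min\{t,W\}\sigma e\|^2$ with a fixed unit vector $e$. Since $\|x_W\|\le T\sqrt\epsilon$, we again have $\|x_W-x_W^\star\|\ge D$, and the same bound follows. Conversely, $\|x_t^\star\|^2\le TS$, so the decisions $x_t\equiv0$ give $G\le LST^2/2$. ∎

The obstruction persists when the minimizers stay in a fixed bounded region.

**Corollary 1.** Let $\epsilon\le(1-\eta)\chi\sigma^2$, $R\ge3\sigma/\sqrt\eta$, $T\ge2R/(\sigma\sqrt\eta)$, and $d\ge1+R/\sigma$. Every feasible deterministic single-step algorithm has $G=\Omega_\eta(\mu R^2T)$ on some instance whose minimizers all have norm at most $R$.

*Proof:* Set

$$W=\Big\lfloor\frac{R\sqrt\eta}{3\sigma}\Big\rfloor,\quad q=\Big\lceil\frac2\eta\Big\rceil,\quad P=\Big\lfloor\frac T{(q+1)W}\Big\rfloor,\quad\nu^2=\frac S{(1+\eta/2)PW}.$$

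Then $P\ge1$, $PW\ge\eta T/8$, and $\sigma\le\nu\le3\sigma/\sqrt\eta$.

Run $P$ phases. Each applies Lemma 3 for $W$ slots, and then returns the minimizer to the origin in $qW$ equal steps, using isotropic quadratics. The minimizer stays at the origin in any leftover slots. Its norm never exceeds $W\nu\le R$, and its total squared drift is at most $PW\nu^2(1+1/q)\le S$.

Feasibility gives $V\le(1-\eta/2)\chi\nu^2PW$. So at least $\eta P/4$ phases have dissimilarity at most $(1-\eta/4)\chi\nu^2W$. In slot $j\le W$ of such a phase, (3) gives an error of at least $\nu(j-(1-\eta/8)W)$. This is at least $\eta\sigma W/16$ in at least $\eta W/16$ slots. Summing $r_t\ge\frac\mu2\|\xi_t\|^2$ completes the proof. ∎

## V. An Algorithm with Multi-Step Local Updates

### A. Algorithm

For $M\ge1$, define

$$k=1+\frac{4\kappa}{M^2},\qquad K=\min\Big\{\kappa,\;k+\frac{\sqrt k\,\zeta}\sigma\Big\}. \tag{5}$$

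The additional queries maintain an auxiliary point $z_t$, with $z_1=0$. This point stays near the minimizer but may move quickly. The decision follows it slowly, and uses the gradient at $x_t$ to correct costly errors.

The local solver takes a loss $f$ and a point $z$. Set $y_0=p_0=z$, $\psi_0(x)=\frac12\|x-z\|^2$, $\alpha_i=i/(2L)$, and $A_i=i(i+1)/(4L)$. For $i=1,\dots,M$, compute

$$q_i=\frac{A_{i-1}y_{i-1}+\alpha_ip_{i-1}}{A_i},\qquad\psi_i(x)=\psi_{i-1}(x)+\alpha_i\Big[f(q_i)+\langle\nabla f(q_i),x-q_i\rangle+\frac\mu2\|x-q_i\|^2\Big],$$

$$p_i=\arg\min\psi_i,\qquad y_i=\frac{A_{i-1}y_{i-1}+\alpha_ip_i}{A_i}.$$

The output is $p(f,z)=p_M$.

**Algorithm 1** (slot $t$)

1. If $K=\kappa$, device $n$ sets $z_t^n=z_t-\frac2{\mu+L}\nabla f_t^n(z_t)$. Otherwise it sets $z_t^n=\frac12(z_t+p(f_t^n,z_t))$.
2. Device $n$ sends $z_t^n$ and $\nabla f_t^n(x_t)$.
3. The server broadcasts $z_{t+1}=\sum_nw_t^nz_t^n$ and

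$$x_{t+1}=(1-\theta)\Big(x_t-\frac aLg_t\Big)+\theta z_t,\qquad\theta=\frac\eta{128K},\quad a=\min\Big\{\frac12,\frac{\theta\eta^2\epsilon}{2048\sigma^2}\Big\}. \tag{6}$$

### B. Bound on the Auxiliary Sequence

The first lemma is a standard estimate-sequence bound, included for completeness.

**Lemma 4.** If $f$ is $\mu$-strongly convex and $L$-smooth with minimizer $x^\star$, then $\|p(f,z)-x^\star\|^2\le(1-1/k)\|z-x^\star\|^2$.

*Proof:* We show $\psi_i(p_i)\ge A_if(y_i)$ by induction. The case $i=0$ is immediate. Strong convexity of $\psi_{i-1}$ and convexity of $f$ give

$$\begin{aligned}\psi_i(p_i)&\ge A_{i-1}f(y_{i-1})+\tfrac12\|p_i-p_{i-1}\|^2+\alpha_i\big[f(q_i)+\langle\nabla f(q_i),p_i-q_i\rangle\big]\\&\ge A_i\Big[f(q_i)+\langle\nabla f(q_i),y_i-q_i\rangle+\frac{A_i}{2\alpha_i^2}\|y_i-q_i\|^2\Big]\ge A_if(y_i),\end{aligned}$$

where the last step uses $A_i/\alpha_i^2\ge L$. Hence

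$$A_Mf(x^\star)+\tfrac{1+\mu A_M}2\|p_M-x^\star\|^2\le\psi_M(x^\star)\le A_Mf(x^\star)+\tfrac12\|z-x^\star\|^2 .$$

Finally, $\mu A_M\ge M^2/(4\kappa)$, so $1/(1+\mu A_M)\le1-1/k$. ∎

**Lemma 5.** Algorithm 1 satisfies $\sum_t\|z_t-x_t^\star\|^2\le64K^2S$.

*Proof:* If $K=\kappa$, apply Lemma 2 to $\{z_t\}$ with $s=1$. Otherwise write $\xi=z_t-x_t^\star$, $\phi=x_t^{n\star}-x_t^\star$, and $v=p(f_t^n,z_t)-z_t$. Lemma 4 gives

$$2\langle v,\xi-\phi\rangle+\|v\|^2\le-\|\xi-\phi\|^2/k .$$

Use $2\langle v,\phi\rangle\le\frac12\|v\|^2+2\|\phi\|^2$ and $\|\xi-\phi\|^2\ge\frac12\|\xi\|^2-\|\phi\|^2$ to obtain

$$\|z_t^n-x_t^\star\|^2=\|\xi+v/2\|^2\le\Big(1-\frac1{4k}\Big)\|\xi\|^2+\frac32\|\phi\|^2 .$$

Average over $n$ using convexity, and apply Lemma 1 with $\lambda=1/(8k)$. The sum is at most $12k\zeta^2T+64k^2S\le64K^2S$. ∎

### C. Bounds on the Performance Gap and Dissimilarity

**Lemma 6.** Let $\epsilon\ge(1+\eta)\sigma^2$. Let $K\ge1$ be any number, and let $\{z_t\}$ be any sequence with $\sum_t\|z_t-x_t^\star\|^2\le64K^2S$. Then update (6) gives $V\le\epsilon T$ and $G=O_\eta(LS(K+K^2\sigma^2/\epsilon))$.

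*Proof:* By (1) and $a\le1/2$, we have $\|\xi_t-\frac aLg_t\|^2\le\|\xi_t\|^2-\frac aLr_t$. Convexity then gives

$$\|x_{t+1}-x_t^\star\|^2\le(1-\theta)\|\xi_t\|^2-\frac a{2L}r_t+\theta\|z_t-x_t^\star\|^2 .$$

Lemma 1 with $\lambda=\theta$ yields $\frac a{2L}G\le64\theta K^2S+S/\theta\le2S/\theta$. Thus $G\le4LS/(a\theta)$, which is the claimed bound.

For the dissimilarity, let $\omega_t=\theta(z_t-x_t^\star)-(1-\theta)\frac aLg_t$ and $\xi_0=\omega_0=0$. Then

$$x_{t+1}-x_t=\omega_t-\theta\xi_t,\qquad\xi_t=(1-\theta)\xi_{t-1}+\omega_{t-1}-(x_t^\star-x_{t-1}^\star).$$

Write $|\xi|=(\sum_{t\le T}\|\xi_t\|^2)^{1/2}$, and define $|\omega|$ likewise. By Minkowski's inequality, the second identity gives $\theta|\xi|\le|\omega|+\sqrt S$. The first identity and $\sum_t\|g_t\|^2\le2LG$ then give

$$\sqrt V\le\sqrt S+2|\omega|\le\Big(1+16\theta K+2\sqrt{8a/\theta}\Big)\sqrt S\le\Big(1+\frac{\eta\sqrt\epsilon}{4\sigma}\Big)\sqrt S. \tag{7}$$

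The right side is at most $\sqrt{\epsilon T}$, because $(1+\eta)(1-\eta/4)^2\ge1$. ∎

Lemmas 5 and 6 prove the following theorem.

**Theorem 2.** Under Assumptions 1 and 2, let $M\ge1$ and $\epsilon\ge(1+\eta)\sigma^2$. In every dimension and for all weight sequences, Algorithm 1 is feasible and has $G=O_\eta(LS(K+K^2\sigma^2/\epsilon))$.

## VI. Lower Bound for Multi-Step Local Updates

We conceal the direction of drift for $\Omega(K)$ slots and then charge for the accumulated error. Scale the losses so that $\mu=1$. Put $m=M+1$ and $\ell=(\kappa-1)/2$. Sections VI-A and VI-B assume $\ell\ge20$, which holds whenever they are used.

### A. Preliminaries

Let $\mathcal A$ be a finite set of affine functions with $a(0)\le5$ and $\|\nabla a\|\le\sqrt\ell$ for all $a\in\mathcal A$. Define

$$\varphi_{\mathcal A}(y)=\max\Big\{\max_{a\in\mathcal A}a(y),\ \|y\|^2-10\Big\},\qquad H_{\mathcal A}(x)=\min_y\Big\{\varphi_{\mathcal A}(y)+\frac\ell2\|x-y\|^2\Big\}.$$

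The Moreau envelope $H_{\mathcal A}$ is convex and $\ell$-smooth, and

$$\nabla H_{\mathcal A}(x)=g\iff g\in\partial\varphi_{\mathcal A}(x-g/\ell). \tag{8}$$

The minimizing $y$, called the proximal point of $x$, therefore satisfies

$$\nu y=x-\frac1\ell\sum_a\lambda_a\nabla a\quad\text{for some }\nu\in[1,1.1],\ \lambda_a\ge0,\ \sum_a\lambda_a\le1. \tag{9}$$

We use the following *truncation rule*. Let $\mathcal A'\subseteq\mathcal A$, and let $y$ be the proximal point of $x$ for $\mathcal A'$. If $\varphi_{\mathcal A}(y)=\varphi_{\mathcal A'}(y)$, then $y$ is also the proximal point for $\mathcal A$. The two envelopes then have the same value and gradient at $x$, and we say that they *agree* at $x$.

They always agree when $\|x\|\ge3\sqrt\ell$. Indeed, (9) then gives $\|y\|\ge2\sqrt\ell$, so $\|y\|^2-10>5+\sqrt\ell\|y\|$.

We say that $x$ *misses* a unit vector $e$ if $\|x\|\ge3\sqrt\ell$ or $|\langle x,e\rangle|\le1/(2m\sqrt\ell)$.

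### B. Hard Local Losses

The first construction hides a direction $u$ from $m$ successive queries.

**Lemma 7.** Let $e_1,\dots,e_m,u$ be orthonormal and let $16m^2/\ell\le\beta^2\le1$. Let $p$ be the positive multiple of $\sum_i(2m+1-i)e_i$ with norm $\beta$. There is a convex $\ell$-smooth function $H$ with the following properties, where $y_0$ is any vector orthogonal to $e_1,\dots,e_m,u$ with $\|y_0\|\le2$.

(i) $\nabla H(u+p+y_0)=-(u+p)$.

(ii) $\nabla H(u+y_0)=-\gamma e_1$, where $\gamma$ depends only on $m$ and $\beta$.

(iii) For each $i\le m$, there is a function involving only the vectors $e_1,\dots,e_i$ that agrees with $H$ at every point missing $e_i,\dots,e_m,u$.

*Proof:* Write $p=\sum_ip_ie_i$ with $p_i=\alpha(2m+1-i)/m$, and set $\gamma=2/\alpha$. Since $\alpha\le p_i\le2\alpha$,

$$\gamma^2\le16m/\beta^2\le\ell/m,\qquad\sum_ip_i/\gamma\le\beta^2/2\le1/2 .$$

Let $\gamma'=(1-\sum_ip_i/\gamma)^{-1}\in[1,2]$ and $\omega=1+1/\ell$. Define

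$$a_i(y)=\gamma(\omega p_i-\langle e_i,y\rangle)\quad(i\le m),\qquad a_{m+1}(y)=\gamma'(\omega-\langle u,y\rangle),$$

and take $H=H_{\{a_1,\dots,a_{m+1}\}}$. We have $a_1(0)=4\omega\le5$ and $a_i(0)-a_{i+1}(0)\ge2/m$ for all $i\le m$.

At $y=\omega(u+p)+y_0$, all the $a_i$ vanish and $\|y\|^2<10$. The convex combination of their gradients with weights $p_i/\gamma$ and $1/\gamma'$ is $-(u+p)$. So (8) gives (i).

At $y=u+y_0+\gamma e_1/\ell$, we have $\|y\|^2<10$ and $a_1(y)\ge a_1(0)-1/m>0$. Every other piece is at most $a_1(0)-2/m$. So (8) gives (ii).

For (iii), we may assume $\|x\|<3\sqrt\ell$. Let $y$ be the proximal point of $x$ for $\{a_1,\dots,a_i\}$. By (9), for every $j>i$,

$$a_i(y)\ge a_i(0)-\frac1{2m}-\frac1m,\qquad a_j(y)\le a_j(0)+\frac1{2m}\le a_i(0)-\frac3{2m}.$$

The truncation rule applies. ∎

The second construction uses two kinds of devices. One kind holds a direction $b$. The other could use $b$ to find $u$, but learns $b$ only after the slot has ended. Two opposite copies of Lemma 7 keep both local minimizers near the global one.

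**Lemma 8.** Let $e_1,\dots,e_m,b,u$ be orthonormal and let $20/\ell\le\beta^2\le1$. There are $1$-strongly convex, $\kappa$-smooth functions $F^+$ and $F^-$ with the following properties.

(i) The minimizer of $F^++F^-$ is $u+\beta b$.

(ii) The minimizers of $F^+$ and $F^-$ are within squared distance $\min\{1,16m^2/\ell\}+\beta^2$ of $u+\beta b$.

(iii) Let $i\le m$. At points missing $e_i,\dots,e_m,b,u$, the function $F^+$ agrees with a function involving only $e_1,\dots,e_i$. At points missing $e_i,\dots,e_m,u$, the function $F^-$ agrees with a function involving only $b,e_1,\dots,e_i$.

*Proof:* Let $g=(4/\beta)b-2u$, so that $\|g\|^2\le\ell$. Define

$$\Lambda=H_{\{0,\ \langle g,\cdot\rangle-1\}},\qquad\Gamma(x)=(1+2/\beta^2)(\langle b,x\rangle-2\beta)^2 .$$

Both are convex and $\ell$-smooth. If $16m^2\le\ell$, let $H^\pm$ be given by Lemma 7 for the vectors $\pm e_1,\dots,\pm e_m,u$, with $\|p\|^2=16m^2/\ell$. Otherwise let $H^\pm=0$. Set

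$$F^+=\tfrac12\|\cdot\|^2+\Lambda+H^+,\qquad F^-=\tfrac12\|\cdot\|^2+\Gamma+H^- .$$

Let $x=u+\beta b$. The point $y=x-g/\ell$ has $\langle g,y\rangle-1=1-\|g\|^2/\ell\ge0$ and $\|y\|^2<10$. Hence $\nabla\Lambda(x)=g$ by (8). Also $\nabla\Gamma(x)=-(2\beta+4/\beta)b$, so $\nabla\Lambda(x)+\nabla\Gamma(x)=-2x$. The gradients of $H^+$ and $H^-$ cancel at $x$ by Lemma 7(ii). This proves (i).

Let $\beta'\in(0,2\beta)$ minimize $s^2/2+\Gamma(sb)$ over $s\in\mathbb R$. If $H^\pm\ne0$, then $\nabla\Lambda(u+p)=0$ by (8). Lemma 7(i) then shows that the two minimizers are $u+p$ and $u-p+\beta'b$. If $H^\pm=0$, they are $0$ and $\beta'b$. This proves (ii).

Suppose $x$ misses $b$ and $u$, and $\|x\|<3\sqrt\ell$. Its proximal point for $\{0\}$ is $y=x/\nu$, and $\langle g,y\rangle\le1/m\le1$. So $\Lambda$ agrees with $H_{\{0\}}$ at every point missing $b$ and $u$. Together with Lemma 7(iii), this proves (iii). ∎

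### C. Bound on the Performance Gap

**Theorem 3.** Under Assumptions 1 and 2, let $N\ge2$, $M\ge1$, and $\epsilon\ge\sigma^2$. Let $d$ exceed a sufficiently large polynomial in $N$, $M$, and $\kappa$. Consider a randomized algorithm with $\mathbb EV\le\epsilon T$ on every instance. On some fixed instance,

$$\mathbb EG=\Omega\big(LS(K+K^2\sigma^2/\epsilon)\big),$$

with an absolute constant. All minimizers of this instance have norm at most $3K\sigma$. Its weights are constant in time, at most $3/(2N)$, and equal if $N$ is even.

*Proof:* **Step 1: Parameters.** Let $J_0=\lfloor\min\{\kappa,\sqrt k\zeta/\sigma\}/160\rfloor$, so that $K\le k+160(J_0+1)$. We distinguish two cases.

- *Heterogeneous case, $J_0\ge k$.* Put $J=J_0$. Then $K\le321J$.
- *Homogeneous case, $J_0<k$.* Put $J=\max\{1,\lfloor\kappa/(512M^2)\rfloor\}$. Then $K\le321k$ and $k\le4097J$.

In both cases $J\le K$, $J=\Omega(K)$, and $3J-1\le T$. If $J\ge2$, then $\ell\ge\kappa/4\ge20$ and $16m^2/\ell\le256M^2/\kappa$.

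**Step 2: A random instance.** Divide time into cycles of $3J-1$ slots. There are at least $T/(6J)$ complete cycles. Use the loss $\frac L2\|x\|^2$ in leftover slots.

For each cycle, independently draw a uniformly random orthonormal family, divided into $2J$ blocks. In the heterogeneous case, block $j$ is $(b_j,e_{j,1},\dots,e_{j,m})$. In the homogeneous case, it is $(e_{j,1},\dots,e_{j,m})$, and $b_j$ is the unit vector along $\sum_i(2m+1-i)e_{j,i}$.

For $0\le j<J$, let

$$\beta_j=\frac1{\sqrt{2J-j}},\quad u_j=\beta_j\sum_{i>j}b_i,\quad o_j=\frac{j\sigma}{\sqrt{2J}}\sum_{i<j}b_i,\quad s_j=\frac{j\sigma}{\beta_j\sqrt{2J}}.$$

With $v=u_0$, we have $j\sigma v=o_j+s_j(u_j+\beta_jb_j)$ for $1\le j<J$.

In slot $j<J$ of the cycle, each local loss has the form $s_j^2F((x-o_j)/s_j)$. Here $F$ is built from block $j$, $u_j$, and $\beta_j$, as follows.

- In the homogeneous case, the weights are equal and $F=\frac12\|\cdot\|^2+H$, with $H$ from Lemma 7. The lemma applies because $\beta_j^2\ge1/(2J)\ge16m^2/\ell$.
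- In the heterogeneous case, split the devices into groups of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Each group shares weight $1/2$ equally. One receives $F^+$ and the other $F^-$ from Lemma 8. The lemma applies because $1/(2J)\ge20/\ell$.

In both cases the global minimizer is $j\sigma v$. In slots $J,\dots,2J-1$, all devices receive $\frac L2\|x-J\sigma v\|^2$. In slots $j=2J,\dots,3J-1$, they receive $\frac L2\|x-(3J-1-j)\sigma v\|^2$.

The drift is at most $\sigma$ in every slot. In the heterogeneous case, Lemma 8(ii) bounds the squared distance between local and global minimizers by

$$J^2\sigma^2\Big(\min\Big\{1,\frac{256M^2}\kappa\Big\}+\frac1J\Big)\le\frac{1026J^2\sigma^2}k\le\zeta^2 .$$

So every realization is an instance, and its minimizers have norm at most $3J\sigma$.

**Step 3: The drift stays hidden.** Fix a cycle, and condition on earlier cycles and on the algorithm's random bits. Index the decisions within the cycle. We claim that, with probability at least $1/2$,

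$$\|x_J-J\sigma v\|\ge J\sigma/2. \tag{10}$$

Define a reference run as follows. In each slot $j<J$, answer the $i$-th query of each device using the corresponding truncated function from part (iii) of Lemma 7 or 8.

In this run, the normalized $i$-th query $\tilde x=(x-o_j)/s_j$ is determined by blocks $1,\dots,j-1$ and by $e_{j,1},\dots,e_{j,i-1}$. For a device holding $F^-$, it may also depend on $b_j$. Condition on these vectors. Each vector $e$ that part (iii) requires $\tilde x$ to miss is then uniform on the unit sphere of their orthogonal complement. This complement has dimension at least $d'=d-2J(m+1)$. With $\iota=1/(10m\kappa)$, Markov's inequality gives

$$\Pr\big(|\langle\tilde x,e\rangle|>\iota\|\tilde x\|\big)\le\frac1{\iota^2d'} .$$

The same bound holds for the pair $(x_J,u_{J-1})$, since $x_J$ is determined by blocks $1,\dots,J-1$.

There are at most $NJm(m+2)+1$ pairs. For polynomially large $d$, all of them satisfy $|\langle\tilde x,e\rangle|\le\iota\|\tilde x\|$ with probability at least $1/2$. On this event, every query misses the required vectors. By induction over the queries, the true run then coincides with the reference run up to the choice of $x_J$.

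If $\|x_J\|>2J\sigma$, then (10) is immediate. Otherwise $\langle J\sigma v-x_J,u_{J-1}\rangle\ge J\sigma(1/\sqrt2-1/5)$, which gives (10).

**Step 4: Charging.** Let $G_c$ and $V_c$ be the gap and dissimilarity within the cycle, and put $D=J\sigma/2$. Suppose (10) holds. Then $G_c\ge LD^2/2$.

Now fix an integer $1\le\tau\le J$. If $x_J,\dots,x_{J+\tau-1}$ all stay at distance at least $D/2$ from $J\sigma v$, then $G_c\ge\tau LD^2/8$. Otherwise the decision moves by $D/2$ within $\tau$ steps, so $V_c\ge D^2/(4\tau)$. In either case, $G_c+\frac12L\tau^2V_c\ge\tau LD^2/8$.

Taking expectations and summing over the cycles gives

$$\mathbb EG\ge\frac{LJS}{96},\qquad\mathbb EG+\frac{L\tau^2\epsilon T}2\ge\frac{\tau LJS}{384}.$$

Let $\tau=\lfloor J\sigma^2/(384\epsilon)\rfloor\le J$. If $\tau\ge1$, the second inequality gives $\mathbb EG\ge\tau LJS/768$. Combined with the first, this yields $\mathbb EG=\Omega(LS(J+J^2\sigma^2/\epsilon))$ in all cases. The instance was drawn independently of the algorithm's randomness, so some realization attains this bound. ∎

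## VII. Discussion and Application to ODOTS

### A. The Minimax Performance Gap

**Corollary 2.** Under Assumptions 1 and 2 with $N\ge2$, the minimax gap is as follows, up to factors that depend only on $\eta$.

| Additional steps | Budget $\epsilon/\sigma^2$ | $\mathcal G_M(\epsilon)/(L\sigma^2T)$ |
|---|---|---|
| any $M$ | at most $1-\eta$ | $T^2$ |
| $M=0$ | in $[1+\eta,(1-\eta)\chi]$ | $T^2\sigma^2/\epsilon$ |
| $M=0$ | at least $(1+\eta)\chi$ | $\kappa$ |
| $M\ge1$ | at least $1+\eta$ | $K+K^2\sigma^2/\epsilon$ |

*Proof:* The first row is Theorem 1(c). The last row combines Theorems 2 and 3.

In the second row, the lower bound is Theorem 1(b). For the upper bound, apply Lemma 6 with $z_t\equiv0$ and $K=T$, which needs no additional queries. Here $T\le T^2\sigma^2/\epsilon$, because $\epsilon\le\kappa\sigma^2\le T\sigma^2$.

In the third row, the upper bound is Theorem 1(a). The lower bound is Theorem 3 with $M=1$, for which $K=\kappa$. ∎

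With $\bar M=\min\{M,\sqrt\kappa\}$, definition (5) gives

$$\frac K\kappa=\Theta\Big(\min\Big\{1,\ \frac1{\bar M^2}+\frac{\zeta}{\sigma\sqrt\kappa\,\bar M}\Big\}\Big).$$

The first additional step lowers the budget threshold whatever the heterogeneity. Later steps improve the order of the gap only when $\zeta/\sigma\ll\sqrt\kappa\,\bar M$.

For example, take $M\ge\sqrt\kappa$, $\zeta=\sqrt\kappa\,\sigma$, and $\epsilon=2\sqrt\kappa\,\sigma^2$, with $\kappa$ large. The minimax gap is $\Theta(\sqrt\kappa LS)$. This is smaller by a factor of order $\sqrt\kappa$ than $L\zeta^2T$, the scale of the squared heterogeneity term in [1, Theorem 3]. At the same budget, deterministic single-step algorithms cannot track the minimizer.

### B. Relation to ODOTS and ODOTS-MLU

ODOTS is a deterministic single-step algorithm, and ODOTS-MLU uses $M$ additional queries. The formulation in [1] differs from ours in three respects.

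*Constraint.* The budget in [1] applies to the local decisions. With equal weights and no quantization, Jensen's inequality gives $V\le\epsilon T+C$, where $C$ is the constraint violation. Our lower bounds therefore apply with $\epsilon$ replaced by $\epsilon+C/T$, for any guaranteed bound $C$. Nearest-point quantization multiplies the bound on $V$ by at most $4$, since $\|\hat x_t^n-\hat x_{t-1}^n\|\le2\|x_t^n-\hat x_{t-1}^n\|$ in the notation of [1]. The weights used for odd $N$ in Theorem 3 cost a further factor of at most $3/2$.

*Domain.* Decisions in [1] lie in a box. The instances in Corollary 1 and Theorem 3 fit in a box whose size and dimension do not depend on $T$.

*Benchmark.* The benchmark in [1] is constrained to lie near the algorithm's own previous decisions. It can therefore fall behind the minimizer together with the algorithm. Our lower bounds concern the true minimizers and do not contradict the theorems of [1].

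**Remark 1.** Algorithm 1 can also keep its messages temporally similar. Let device $n$ send the pair $(x_t-\delta\nabla f_t^n(x_t),\ \delta(z_t^n-z_t))$. The server broadcasts the weighted average and plays its first half in slot $t+1$. The devices can still compute $z_{t+1}$ and (6). On each instance, as $\delta\to0$, the dissimilarity of each device's messages tends to $V$. By smoothness, the gap tends to at most $2G+LV$, and $V=O_\eta(KS)$ by (7). This requires high numerical precision, and we claim no bound on the number of bits.

## VIII. Conclusions

For smooth, strongly convex losses in high dimension, local updates play two roles under a temporal similarity constraint. The first additional step lets an algorithm explore without moving its decision. For deterministic algorithms, this lowers the budget threshold by exactly the Kantorovich constant. Further steps shorten the lag $K$ until heterogeneity dominates, and Algorithm 1 attains the resulting minimax gap.

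We have not determined the gap exactly at the two thresholds, or the single-step threshold for randomized algorithms against an oblivious adversary. The effects of coarse quantization and of access to past losses also remain open.
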